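# Interpolation and Amalgamation for Sequences with Concatenation and MaxDiff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a first-order theory of sequences with length, read, concatenation, slices and extensional equality, indexed by linear integer arithmetic. Its quantifier-free formulae include word equations with length constraints and array copies at symbolic offsets. We add four operations with a uniquely determined meaning: the last and the first index where two sequences differ, periodic repetition, and the first occurrence of a pattern at an offset not exceeding its length. We prove that the resulting universal theory is strongly amalgamable. Hence any two quantifier-free formulae that are jointly refutable from the axioms have a computable quantifier-free interpolant, also in the presence of free symbols. None of the four operations can be dropped. The result concerns consequence from the axioms and does not provide a decision procedure. For truth in finite strings, a recent undecidability theorem implies that no choice of computable operations gives interpolation.

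## 1 Introduction

Interpolation-based model checkers extract candidate invariants from refuted error traces [15], and they work best when the interpolants are quantifier-free. For extensional arrays this requires a richer signature [11]. A Skolem function for extensionality is enough [3]. Ghilardi, Gianola and Kapur [9] replaced it by *maxdiff*, the greatest index where two arrays differ, and proved amalgamation. With Naso they obtained strong amalgamation for contiguous arrays with length and constant arrays [10]. Raya and Ringeissen [17] recently treated componentwise relations.

In these theories, an atom that constrains unboundedly many cells compares arrays *at the same index*. Programs also move data, by `memcpy`, substring extraction and concatenation. Verifiers and solvers support such operations [7, 14, 18], and string model checkers search for interpolants of restricted shapes [1]. However, we know of no interpolation theorem for a theory with concatenation, length and equality of sequences.

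The difficulty appears already with two copies out of a buffer $x$. Let $\bot$ be an element constant, and let

$$\varphi\equiv |x|=2|y|\wedge |z|=|y|\wedge 0\le i<|y|\wedge y=x[i,i+|y|)\wedge z(i)=\bot,$$
$$\psi\equiv 0\le j<|y|\wedge z=x[j,j+|y|)\wedge y(j)\ne\bot. \tag{1}$$

These formulae clash because $y(j)=x(i+j)=z(i)$, and neither of them can name the index $i+j$. Diff operations do not help (Section 7), but pattern matching does. If $p$ and $q$ are the first occurrences of $y$ and $z$ in $x$, an interpolant is

$$|x|=2|y|\wedge |z|=|y|\wedge 0\le p<|y|\wedge(0\le q<|y|\to z(p)=\bot).$$

We prove that maxdiff, mindiff, periodic repetition and this local form of pattern matching suffice for *all* pairs refutable from the axioms, including pairs that use the new operations themselves. Apart from repetition, these are essentially the primitives of the PILLAR model of string algorithms [5], where local matching is called internal pattern matching [12].

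Section 2 fixes notation and Section 3 introduces the theory. Sections 4 and 5 prove strong amalgamation. Section 6 derives interpolation, and Section 7 shows that each operation is needed. The main results are Theorems 2, 3 and 4. One extension lemma is proved in the Appendix.

## 2 Formal Preliminaries

*Interpolation and amalgamation.* A many-sorted theory $T$ has *general quantifier-free interpolation* if the following holds. Let $\varphi,\psi$ be ground formulae, possibly with free constants, functions and relations, such that $\varphi\wedge\psi$ is $T$-inconsistent. Then there is a ground $\chi$, whose free symbols occur in both, such that $T\vdash\varphi\to\chi$ and $T\vdash\chi\to\neg\psi$.

A universal theory has *strong amalgamation* if any two models $A,B$ with a common substructure $C$ embed over $C$ into a model in which their images intersect exactly in $C$.

**Theorem 1** ([4], extending [2]). *A universal theory has general quantifier-free interpolation iff it has strong amalgamation.*

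*Indexes.* Linear integer arithmetic $\mathcal{LIA}$ is taken with integer division by each positive numeral, so it is universal. Its models are the *$\mathbb Z$-groups*: ordered abelian groups $\Lambda$ with least positive element $1$ and with $\Lambda/\mathbb Z$ divisible.

Write $a\ll b$ if $m|a|<|b|$ for all $m\in\mathbb N$. Write $a\lesssim b$ if $|a|\le m|b|$ for some $m\in\mathbb N$, and $a\approx b$ if $a\lesssim b\lesssim a$. A *$\Lambda$-interval* is $I=[i,j)$ with $i<j$ in $\Lambda$. It is read in whichever extension of $\Lambda$ is at hand, and $|I|=j-i$. A *gap* is a cut with no greatest element below it and no least element above it.

A point $\theta$ of an extension is *$h$-far from $\Lambda$* if $h\ll\theta-\lambda$ for all $\lambda\in\Lambda$. Every $\Lambda$-interval containing $\theta$ then contains $\theta+\mathbb Zh$. For $0<h\in\Lambda$, being $h$-far means that $\theta$ and $\theta+h$ lie in the same gap.

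The *residues* of an element are its classes modulo all positive integers. In an $\aleph_1$-saturated $\mathbb Z$-group, every infinite interval realizes all compatible systems of residues. We also use the following fact.

**(S)** If a $\mathbb Z$-subgroup $L\subseteq\Lambda$ realizes all systems of residues, then $\Lambda=L\oplus V$ for a subgroup $V$.

Indeed, $\Delta=\bigcap_m m\Lambda$ is a $\mathbb Q$-vector space and $\Lambda=L+\Delta$. Take for $V$ a complement in $\Delta$ of the subspace $L\cap\Delta$.

## 3 Sequences with MaxDiff

The theory $\mathcal{SEQ}$ has sorts INDEX, ELEM and SEQ. We write $x(i)$ for reading and $\langle e\rangle$ for a one-element sequence. The axioms are those of $\mathcal{LIA}$ and the following.

1. $|x|\ge0$, $|\varepsilon|=0$, $|\langle e\rangle|=1$ and $\langle e\rangle(0)=e$. Moreover $x(i)=\bot$ unless $0\le i<|x|$.
2. $|xy|=|x|+|y|$. Moreover $(xy)(t)=x(t)$ for $0\le t<|x|$, and $(xy)(|x|+t)=y(t)$ for $0\le t<|y|$.
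3. If $0\le i\le j\le|x|$, then $x[i,j)$ has length $j-i$ and value $x(i+t)$ at each $0\le t<j-i$. Otherwise it is $\varepsilon$.
4. If $|u|>0$ and $n\ge0$, then $r=\mathtt{rep}(u,n)$ has length $n$, with $r(t)=u(t)$ for $0\le t<\min(|u|,n)$ and $r(t)=r(t-|u|)$ for $|u|\le t<n$. Otherwise $r=\varepsilon$.
5. $\mathtt{maxdiff}(x,y)$ and $\mathtt{mindiff}(x,y)$ are the greatest and the least $t$ with $0\le t<\min(|x|,|y|)$ and $x(t)\ne y(t)$. They are $-1$ if there is no such $t$.
6. If $|x|=|y|$ and $\mathtt{maxdiff}(x,y)=-1$, then $x=y$.
7. $\mathtt{match}(x,y)$ is the least $p$ with $0\le p\le|x|$, $p+|x|\le|y|$ and $y[p,p+|x|)=x$. It is $-1$ if there is no such $p$.

These are finitely many universal sentences. For example, "$d$ is the least $t$ with $\chi(t)$, or $-1$" is expressed by $(d=-1\vee\chi(d))\wedge(\chi(t)\to0\le d\le t)$. The axioms hold for finite sequences. Writes, range copies and range fills are terms.

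### 3.1 Roadmap

As in [9], we first amalgamate into a weaker structure and then add the missing indexes. Our weaker structures, called pre-models, keep track of periodic words.

In the amalgam of $A$ and $B$, a cell at a mixed index can be moved by the equalities of either side. We must show that alternating moves never identify two old elements. We order the mixed indexes so that each of them is approximated by common indexes from the viewpoint of at least one side. The operation $\mathtt{match}$ forces a move of that side between two such indexes to be a common move, unless the word is periodic there. This lets us orient the moves and put every chain of moves into a normal form.

## 4 Embeddings

### 4.1 Pre-models

Let $\Lambda$ be a $\mathbb Z$-group. A *$\Lambda$-monoid* is a monoid $W$ of *words* with an additive length $W\to\Lambda_{\ge0}$, such that for $0\le i\le|w|$ there is exactly one factorization $w=w'w''$ with $|w'|=i$. This is the factorization property of [13]. Words of non-archimedean length are also used in [16].

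Factors $w[i,j)$ are thus defined, and words of length 1 are *letters*. Distinct words may have the same letters everywhere. A *first mismatch* of $x,y$ is an $n$ with $x[0,n)=y[0,n)$ and $x[n,n+1)\neq y[n,n+1)$. A *last mismatch* is defined symmetrically.

A *line* $f$ is a family of words $f[i,j)$ of length $j-i$, for all $i\le j$ in $\Lambda$, with $f[i,j)f[j,k)=f[i,k)$. For a word or line, the translate $f^s$ is given by $f^s[i,j)=f[i+s,j+s)$. We say that $f,g$ *agree* on $[i,j)$ if $f[i,j)=g[i,j)$. We say that $f$ has *period* $p>0$ on $[i,j)$ if $f[i,j-p)=f[i+p,j)$.

A *wheel* is a line $f$ whose group $G_f=\{g:f^g=f\}$ has a least positive element $\pi_f$ and satisfies $\Lambda=G_f+[0,\pi_f)$. Its *root* is $f[0,\pi_f)$. A nonempty word $u$

- *fits* $f$ if $u=f[0,|u|)$ and $|u|\in G_f$;
- is *primitive* if it occurs in $uu$ only at $0$ and $|u|$;
- has *arbitrarily short periods* if for each $m\in\mathbb N$ it has a period $p$ with $mp\le|u|$;
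- is *repetitive* if some factor of length $\approx|u|$ has a period $\ll|u|$.

**Definition 1.** A *pre-model* is a triple $(\Lambda,W,F)$, where $W$ is a $\Lambda$-monoid and $F$ is a translation-closed set of wheels, such that:

- **(P1)** Wheels in $F$ with the same root are equal.
- **(P2)** If a word $x$ has period $p$ and $\theta\in[0,|x|)$ is $p$-far from $\Lambda$, then $x$ agrees with some $f\in F$, where $\pi_f\le p$, on a $\Lambda$-interval containing $\theta$.
- **(P3)** Words with arbitrarily short periods are repetitive.

By the wheels of a pre-model we mean those in $F$. Part (a) below is a form of the Fine–Wilf theorem [8], and it uses only (P1).

**Lemma 1.** *In a pre-model:*

*(a) If a wheel $f$ has period $p$ on an interval of length $\pi_f+p$, then $p\in G_f$. Wheels $f,f'$ agreeing on an interval of length $\pi_f+\pi_{f'}$ are equal.*

*(b) If a word $x$ has a period $p\in G_f$ and agrees with the wheel $f$ on an interval of length $p$, then $x=f[0,|x|)$.*

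*(c) Every nonempty word fits a wheel or is a finite power of a primitive word.*

*Proof.* (a) In the first claim, $f$ and $f^p$ agree on an interval of length $\pi_f$, so (P1) applies to their translates. In the second, let $\pi_f\le\pi_{f'}$. The first claim gives $\pi_f\in G_{f'}$. So the least periods coincide and (P1) applies.

(b) Let the interval start at $i$. Consider the $n\geq i+p$ such that $x$ and $f$ agree on $[i,n)$. This set is closed under $n\mapsto\min(n+p,|x|)$. If it omits $|x|$, it ends at a gap whose points are $p$-far. By (P2), $x$ agrees across that gap with a wheel of least period at most $p$. By (a) this wheel is $f$, a contradiction. The left side is symmetric.

(c) The positions in $[0,|u|)$ at which $u$ occurs in $uu$ form a group under addition modulo $|u|$. Its nonzero elements are periods of $uuu$. If the group is finite, $u$ is a finite power of a primitive word.

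Otherwise $uuu$ has arbitrarily short periods. By (P3), (P2), (a) and (b), it agrees on an interval of length $\approx|u|$ with a wheel $f$ such that $\pi_f\ll|u|$. By (a), a sufficiently short period of $uuu$ belongs to $G_f$. Then (b) gives $uuu=f[0,3|u|)$, and (a) gives $|u|\in G_f$. ∎

**Definition 2.** A pre-model $N$ *extends* $M$, written $M\le N$, if $\Lambda_M\subseteq\Lambda_N$ as $\mathbb Z$-groups, $W_M\subseteq W_N$ as monoids with length, every wheel of $M$ is the restriction of a wheel of $N$ with the same least period, and:

- **(R)** If $x,y\in W_M$, $|y|\lesssim|x|$, and $x$ occurs in $y$ at a position outside $\Lambda_M$, then $x$ is repetitive in $M$.

Condition (R) makes sense for any inclusion of $W_M$ in a $\Lambda'$-monoid $W'$.

**Lemma 2.** *Under (R), a word of $M$ that is repetitive in $W'$, or has arbitrarily short periods in $W'$, is repetitive in $M$. The relation $\le$ is transitive, and the union of a chain is a pre-model extending all its members.*

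*Proof.* If $x\in W_M$ has a period $p\le|x|/2$ outside $\Lambda_M$, then (R) applies to the first half of $x$. Also, any factor of $x$ in $W'$ of length $\approx|x|$ contains one with endpoints in $\Lambda_M$. Together with (P3), these remarks give the first claim. Transitivity follows.

By (P1), extensions of wheels are unique and keep their old periods. So in a chain their unions are wheels. Conditions (P1), (P2) and (R) pass to the union directly, and (P3) passes by the first claim. ∎

### 4.2 Models and complete pre-models

The sequences of a model of $\mathcal{SEQ}$ form a $\Lambda$-monoid. Looking at the nearest mismatch gives:

**(U)** In a model, two words or lines, possibly translated, that have period $p$ and agree on an interval of length $p$ agree wherever both are defined.

**Lemma 3.** *A model of $\mathcal{SEQ}$, with all its wheels, is a pre-model in which every nonempty word fits a wheel. If $C$ is a substructure of a model $A$, then $C\le A$.*

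*Proof.* (P1) follows from (U). Let $p=|u|>0$. The words $\mathtt{rep}(u,n)$ are the prefixes of a right-infinite word $R$. By (U), $g\ge0$ satisfies $R^g=R$ iff $u$ occurs at $g$. These $g$ form the nonnegative part of a group $G$, whose least positive element is $\pi=1+\mathtt{match}(u,R[1,2p))$.

For $n\ge p$ put $q=\mathtt{match}(R[n,2n),R[0,2n))$. Minimality gives $0\le q<\pi$, and (U) gives $R^q=R^n$. Hence $R^{n-q+\pi}=R$ and $n-q\in G$. It follows that $\Lambda=G+[0,\pi)$. Setting $f[i,j)=R[i+g,j+g)$ for large $g\in G$ defines a wheel that $u$ fits.

By (U), a word with period $p$ is therefore a prefix $f[0,n)$ of a wheel with $\pi_f\le p$. This gives (P2). It also gives (P3), because the wheels obtained from different short periods coincide by Lemma 1(a).

If $x$ is a factor of a wheel $f$ and $|x|\ge2\pi_f$, Lemma 1(a) yields

$$\pi_f=1+\mathtt{match}\big(x[0,\lfloor|x|/2\rfloor),\,x[1,|x|)\big). \tag{2}$$

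The root of a wheel of $C$ fits a wheel of $A$. By (2) and (U), the latter has the same least period and extends the former.

For (R), let $x$ occur in $y$ at $p\notin\Lambda_C$. For each $m$ choose $i\in\Lambda_C$ with $0\le i\le p\le i+|x|/m$. Then $i+\mathtt{match}(x,y[i,|y|))$ is an occurrence in $\Lambda_C\cap[i,p)$. So $x$ has arbitrarily short periods in $A$, and it lies on a wheel with $\pi_f\ll|x|$. By (2), $\pi_f\in\Lambda_C$. ∎

**Lemma 4.** *Let $M$ be a model and let $W_M\subseteq W'$ satisfy (R). Let $x,y\in W_M$ and $s\in\Lambda'\setminus\Lambda_M$, and let $x$ agree with $y^s$ on a $\Lambda'$-interval $I$. Suppose $I$ contains a $\Lambda_M$-interval $K$ such that $s$ is not $|K|$-far from $\Lambda_M$. Then $x$ has on $I$ a period $\pi\in\Lambda_M$ with $\pi\ll|K|$.*

*Proof.* The factor of $x$ on $K$ occurs at a new position in a factor of $y$ that lies in $W_M$ and has length $\lesssim|K|$. By (R), $x$ has such a period $\pi$ on a $\Lambda_M$-interval $K'\subseteq K$ with $|K'|\approx|K|$. The word $y$ has period $\pi$ on $K'+s$, which contains a $\Lambda_M$-interval of length $\approx|K|$.

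Use the two diffs of $M$ to enlarge these intervals to maximal intervals $J,J'$ on which $x,y$ have period $\pi$. They stop at mismatches or at ends of words, so they remain maximal in $W'$. If an endpoint of $J$ were interior to $I$, adding $s$ would give an endpoint of $J'$, and $s$ would lie in $\Lambda_M$. Hence $I\subseteq J$. ∎

Call a pre-model *complete* if every nonempty word fits a wheel, and distinct words of equal length have a first and a last mismatch.

**Lemma 5.** *If $A$ is a model and $D\ge A$ is complete, then $D$ is a model of $\mathcal{SEQ}$ having $A$ as a substructure.*

*Proof.* Interpret ELEM by the letters, with $\bot$ taken from $A$. Axioms 1–6 have evident interpretations.

For axiom 7, suppose the set $O$ of occurrences $p\le|x|$ of $x$ in $y$ is infinite. Then $x$ has a period at most $|x|/4$. By completeness and Lemma 1(b), $x=f[0,|x|)$ for a wheel with $\pi_f\le|x|/4$. Choose $p_1\in O$ with no element of $O$ below $p_1-|x|/2$. Let $i$ be least such that $y$ agrees with $f^{-p_1}$ on $[i,p_1+|x|)$. By Lemma 1(a),

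$$O\cap[0,p_1]=(p_1+G_f)\cap[i,p_1],$$

and this set has a least element.

The inclusion preserves equalities and disequalities of words. So it preserves the basic operations and the diffs, and by (U) it preserves $\mathtt{rep}$.

Suppose finally that $p=\mathtt{match}^D(x,y)\notin\Lambda_A$ for some $x,y\in W_A$. By Lemma 4, $x$ lies on a wheel of $A$ with least period $\pi\ll|x|$. The word $y$ has period $\pi$ on a maximal $\Lambda_A$-interval $[i,j)\supseteq[p,p+|x|)$. Minimality of $p$ gives $p<i+\pi$. Now Lemma 4 with $I=K=[0,2\pi)$ gives a period $\ll\pi$, contradicting Lemma 1(a). So $\mathtt{match}$ is preserved too. ∎

The next lemma plays the role of the extension lemma of [9]. It is proved in the Appendix.

**Lemma 6.** *Every pre-model has a complete extension.*

### 4.3 Gluing

The following construction is used both for the amalgam and in the Appendix. Its data are:

- one or two pre-models $M_i$, and a $\mathbb Z$-group $\Lambda'$ containing their index groups $\Lambda_i$;
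- one *basic* wheel from each translation class in each $M_i$;
- for each basic $f$, a subgroup $G'_f\supseteq G_f$ of $\Lambda'$ with least positive element $\pi_f$ and $\Lambda'=G'_f+[0,\pi_f)$;
- a set of *links* $(w,w',n)$, where $w,w'$ are words and $n\in\Lambda'$ satisfies $0\le n\le|w|,|w'|$.

Two pre-models may share a basic wheel, provided the two copies of its root are linked over their full length. Note that an element of $G'_f$ which is not $\pi_f$-far from $\Lambda_i$ lies in $G_f$. Fix a $|\Lambda'|^+$-saturated $\mathbb Z$-group $\mathbb U\supseteq\Lambda'$. All points below belong to $\mathbb U$.

*The graph.* A *germ* of $M_i$ is a pair $(w,\theta)$ with $w\in W_i$ and $\theta\in[0,|w|)$. We identify $(w,\theta)$ with $(w',\theta+s)$ when $s\in\Lambda_i$ and $w$ agrees with $w'^s$ on a $\Lambda_i$-interval containing $\theta$. The *position* $\theta$ is thus defined modulo $\Lambda_i$. The *intervals of the germ* are the $\Lambda_i$-intervals containing $\theta$. The germ is *$h$-far* if $\theta$ is $h$-far from $\Lambda_i$. Germs $(f,\theta)$ of a wheel are defined through its factors.

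For basic $f$ and any $\theta$, let $[f,\theta]$ be the germ $(f,\theta-g)$ if $\theta-g\in[0,\pi_f)$ for some $g\in G'_f$. Otherwise $\theta$ is $\pi_f$-far from $\Lambda'$. In that case $[f,\theta]$ is the formal pair $(f,\theta+G'_f)$, called a *sink*.

The vertices of the graph are the germs and the sinks. There are two kinds of edges.

- A $\pi_f$-far germ $(f,\theta)$, with $f$ basic, is called *periodic*. It has an *arrow* to $[f,\theta]$. By Lemma 1(a), a germ has at most one arrow. A germ $(f,\theta)$ that is not $\pi_f$-far already equals $[f,\theta]$.
- A link $(w,w',n)$ joins $(w,\theta)$ and $(w',\theta)$ for every $\theta\in[0,n)$.

*The glued structure.* Each word $w$ defines a function sending $\theta$ to the connected component of $(w,\theta)$. Each basic $f$ defines a function sending $\theta$ to the component of $[f,\theta]$. Let $W'$ be the $\Lambda'$-monoid of finite concatenations of restrictions of these functions to $\Lambda'$-intervals. Let $F'$ consist of the $\Lambda'$-translates of the lines so obtained from basic wheels. Put $N=(\Lambda',W',F')$. The maps $W_i\to W'$ are length-preserving homomorphisms.

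Every identification above holds on a whole $\Lambda'$-interval, and paths are finite. Hence:

**(O)** If $z(\theta)=z'(\theta')$ for words or lines of $N$, then $s=\theta'-\theta\in\Lambda'$, and $z$ agrees with $z'^s$ on a $\Lambda'$-interval containing $\theta$.

Let $0<p\in\Lambda'$, and let $v$ be a sink or a $p$-far germ. Adding $p$ to the position gives a well-defined vertex $v+p$. By (P2):

**(F)** If $v+p=v$, then $v$ is a sink or a periodic germ of a wheel with $\pi_f\le p$.

A germ of $M_i$ at $\theta$ is *tight* if $[\theta,j)$ meets $\Lambda_i$ for every $j\in\Lambda'$ with $j>\theta$. An arrow from a tight germ must end in a sink. In each application we shall check two conditions.

- **(T)** Connected tight germs of the same $M_i$ are equal or have arrows to the same sink.
- **(W)** Let basic wheels $f,f'$ have the same least period $\pi$, and let $s\in\Lambda'$ with $|s|<\pi$. If $f$ agrees with $f'^s$ in $N$ on $[-m\pi,m\pi)$ for all $m\in\mathbb N$, then $f=f'$ and $s=0$.

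Condition (W) says that each extended basic line is a wheel with group $G'_f$, and that $N$ satisfies (P1).

For nonstandard $\ell>0$ in $\Lambda'$, call $\theta$ *$\ell$-generic* if every $\Lambda'$-interval containing $\theta$ contains $\theta+\lfloor\ell/m\rfloor$ for some $m\in\mathbb N$. Such points exist just to the right of any $\lambda\in\Lambda'$. Indeed, take $\theta-\lambda$ above all $\delta\in\Lambda'$ with $\delta\ll\ell$, and below all $\lfloor\ell/m\rfloor$. Genericity is invariant under translation by $\Lambda'$.

**Lemma 7.** *Assume (T).*

*(a) The maps $W_i\to W'$ are injective and satisfy (R).*

*(b) Suppose $z\in W'$ violates (P3), and let $\ell=|z|$. Then there is a component $\Gamma$ without sinks, all of whose germs have only intervals of length $\gg\ell$. Moreover, for each germ $(w,\theta)\in\Gamma$ of $M_i$ there is a positive $p\in\Lambda'$, $p\approx\ell$, such that $(w,\theta+p)\in\Gamma$ and $\theta,\theta+p$ lie in the same gap of $\Lambda_i$.*

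*Proof.* (a) Let $w\ne w'$ have equal length, and let $S=\{n:w[0,n)=w'[0,n)\}$. Let $\theta=\max S$ if this exists. Otherwise take $\theta$ in the gap above $S$, beyond all elements of $\Lambda'$ in that gap. The germs $(w,\theta)$ and $(w',\theta)$ are distinct and tight. If they had arrows to one sink, they would be $(f,\theta+s)$ and $(f,\theta+s')$ with $s-s'\in G'_f\cap\Lambda_i=G_f$, hence equal. So they are not connected.

For (R), let $x$ occur in $y$ at $p\notin\Lambda_i$, and take an $|x|$-generic $\theta$ in $x$. The germs $(x,\theta)$ and $(y,\theta+p)$ are connected and distinct. They are tight, because $|y|\lesssim|x|$ and all multiples of $\lfloor|x|/m\rfloor$ lie in $\Lambda_i$. By (T), $(x,\theta)$ is periodic. Its wheel has least period $\ll|x|$ and agrees with $x$ on an interval of length $\approx|x|$.

(b) Let $\Gamma$ be the value of $z$ at an $\ell$-generic point. A sink in $\Gamma$ would have $\pi_f\ll\ell$, and $z$ would be repetitive by (O).

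Let $(w,\theta)\in\Gamma$. By (O), $\theta$ is $\ell$-generic and $w$ agrees with a translate of $z$ on a $\Lambda'$-interval $I\ni\theta$. Suppose the germ has an interval of length $\lesssim\ell$, hence $\approx\ell$. Subdividing it, we find a $\Lambda_i$-interval of length $\approx\ell$ inside $I$. On it $w$ has arbitrarily short periods in $W'$. By Lemma 2, $z$ is then repetitive, a contradiction.

Next, $[\theta,\theta+\lfloor\ell/m\rfloor]$ misses $\Lambda_i$ for some $m$. Otherwise genericity gives two points of $\Lambda_i$ at distance $\approx\ell$ from each other and from $\theta$. The germ would then have an interval of length $\approx\ell$. Finally take for $p$ a sufficiently short period of $z$. It is $\approx\ell$ because $z$ is not repetitive. ∎

## 5 Amalgamation

**Theorem 2.** *$\mathcal{SEQ}$ has the strong amalgamation property.*

Let $C$ be a common substructure of models $A,B$. Passing to ultrapowers, we may assume that $\Lambda_C$ is $\aleph_1$-saturated. A strong amalgam of the ultrapowers is also one of the original models.

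### 5.1 The indexes

The next lemma is a concrete case of the existence of strictly non-forking extensions [6]. We prove it directly.

**Lemma 8.** *The group $\Lambda'=\Lambda_A\oplus_{\Lambda_C}\Lambda_B$ can be ordered as a $\mathbb Z$-group extending $\Lambda_A$ and $\Lambda_B$, so that a $\Lambda_A$-interval and a $\Lambda_B$-interval that both miss $\Lambda_C$ are disjoint.*

*Proof.* Embed the divisible hulls $V_A,V_B$ over $V_C$ in a sufficiently saturated and homogeneous divisible ordered group. By quantifier elimination, automorphisms over $V_C$ act transitively on the realizations of each gap of $V_C$.

Let $a,b$ be finite sets and $\kappa_1,\dots,\kappa_d$ gaps of $V_C$. We claim that for some conjugate $b'$ of $b$, the convex hulls of $a\cap\kappa_r$ and $b'\cap\kappa_r$ are disjoint for every $r$. Use induction on $d$ and put $m=2d$. Repeated use of the induction hypothesis gives $m$ conjugates of $a$ whose hulls are pairwise disjoint in each of $\kappa_2,\dots,\kappa_d$. It also gives $m$ such conjugates of $b$. Move the latter together so that in $\kappa_1$ they lie above the former. In each other gap, two families of $m$ disjoint intervals have fewer than $2m$ intersecting pairs. Since $2m(d-1)<m^2$, some pair of conjugates is separated in all $d$ gaps. Moving its first member back to $a$ proves the claim.

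By compactness, $V_B$ can be placed over $V_C$ so that closed $V_A$-intervals and closed $V_B$-intervals missing $V_C$ are disjoint. In particular $V_A\cap V_B=V_C$. By integer division, a closed interval with endpoints in $\Lambda_A$, or in $\Lambda_B$, meets $V_C$ only if it meets $\Lambda_C$. This gives the stated property.

Suppose $0<\alpha-\beta<1$ with $\alpha\in\Lambda_A$ and $\beta\in\Lambda_B$. Then $[\alpha-1,\alpha]$ contains $\beta$, so it meets $\Lambda_C$. Hence $\alpha\in\Lambda_B$, which is absurd. Thus $1$ is the least positive element. Clearly $\Lambda'/\mathbb Z$ is divisible. ∎

In particular, a $\Lambda_A$-interval that meets $\Lambda_B$ meets $\Lambda_C$, and symmetrically.

Choose basic wheels in $C$ and call their extensions *common*. They remain in distinct translation classes in $A$ and in $B$, since $\mathtt{match}$ detects whether one root occurs in the square of another. Complete them to systems of basic wheels of $A$ and $B$. By (U), a wheel whose root lies in $W_C$ is a $\Lambda_C$-translate of a common wheel.

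For common $f$ put $G'_f=G^A_f+G^B_f$. Then $\Lambda'=G'_f+[0,\pi_f)$. If $0<g-g'<\pi_f$ with $g\in G_f^A$ and $g'\in G_f^B$, then $[g-\pi_f,g)$ meets $\Lambda_C$. So $g\in G_f^C$, which is impossible. Thus $\pi_f$ is least positive in $G'_f$.

For any other basic wheel $f$ of $A$, let $K$ be the convex subgroup of $\Lambda'$ generated by $\pi_f$. By (S), write $\Lambda'=(\Lambda_A+K)\oplus V$. Then $G'_f=G_f+V$ has the required properties. Treat $B$ in the same way.

Now glue $A$ and $B$, linking the two copies of every $c\in W_C$ over their full length. We call the resulting edges *crossings*.

### 5.2 Paths in the graph

A point is *$A$-exposed* if every $\Lambda_A$-interval containing it meets $\Lambda_C$, and similarly for $B$. By Lemma 8, every point is $A$-exposed or $B$-exposed. If $\theta\notin\Lambda_A$ is $A$-exposed, it has a *good side*: between $\theta$ and any point of $\Lambda_A$ on that side there is a point of $\Lambda_C$.

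**Lemma 9.** *Let $c,c'\in W_C$, and let $v=(c,\theta)$ be a germ of $A$ with $\theta$ $A$-exposed.*

*(a) If $v=(c',\theta+s)$ with $s\in\Lambda_C$, then this equality holds for germs of $C$.*

*(b) If $v$ is periodic, then its basic wheel $f$ is common, and $(c,\theta)=(f,\theta')$ as germs of $C$ for some $\theta'$.*

*(c) If $v$ is not periodic and $v=(c',\theta')$ with $\theta'$ $A$-exposed, then this equality holds for germs of $C$.*

*Proof.* (a) The interval of agreement contains some $n\in\Lambda_C$. The maximal interval of agreement around $n$ is computed by the diffs of $C$.

(b) Using the good side, we find a $\Lambda_C$-interval of length at least $2\pi_f$ on which $c$ agrees with the relevant translate of $f$. By (2), $\pi_f\in\Lambda_C$. So this translate is a $\Lambda_C$-translate of a common wheel. Apply (a).

(c) By (a), it suffices to refute $s=\theta'-\theta\notin\Lambda_C$. Exposed points of $\Lambda_A$ lie in $\Lambda_C$, so $\theta,\theta'\notin\Lambda_A$. Let $I\ni\theta$ be *any* $\Lambda_A$-interval on which $c$ agrees with $c'^s$. Choose $n,n'\in I$ with $n\in\Lambda_C$ on the good side of $\theta$ and $n'+s\in\Lambda_C$ on the good side of $\theta'$.

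By symmetry assume $|n-\theta|\ge|n'-\theta|$. Moving from $n$ towards $\theta$ by $\lfloor|n-n'|/3\rfloor$ does not reach $\theta$. So $I$ contains a $\Lambda_C$-interval $K$ of at least that length. Moreover, $s$ is within $|n-n'|$ of $n'+s-n\in\Lambda_C$. Lemma 4, applied to $C\le A$, shows that $c$ has a period $\ll|I|$ on $I$.

Thus $c$ agrees on $I$ with a wheel of least period $\pi\ll|I|$. As $v$ is not periodic, $\theta$ lies in a $\Lambda_A$-subinterval of length $2\pi$. Applying the same argument to this subinterval contradicts Lemma 1(a). ∎

An arrow is an *exit* from its source. The crossing at $(c,\theta)$ is an *exit* from its $A$-end if $\theta$ is $A$-exposed, and from its $B$-end if $\theta$ is $B$-exposed. Every edge is an exit from at least one end. It is *one-way* if it is an exit from only one.

Say that a vertex $v'$ is *lower* than a germ $v$ if $v'$ is a sink, or if some interval of $v'$ is shorter than all intervals of $v$. This is a strict partial order.

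One-way exits lead to lower vertices. This is clear for arrows. For a one-way crossing out of $A$, some $\Lambda_B$-interval around $\theta$ misses $\Lambda_C$, hence misses $\Lambda_A$. It therefore lies strictly inside every $\Lambda_A$-interval around $\theta$.

**Lemma 10.** *(a) Connected vertices are joined by a path consisting of one-way exits traversed forwards, then at most one further crossing, then one-way exits traversed backwards.*

*(b) Let $0<p\in\Lambda'$. Suppose all germs of a component $\Gamma$ are $p$-far, and $v+p\in\Gamma$ for some $v\in\Gamma$. Then $\Gamma$ contains a sink of a wheel with $\pi_f\le p$.*

*Proof.* We use peak reduction. A *peak* of a path is an inner vertex from which both adjacent edges are exits. The *rank* of a path is the following lexicographically ordered triple, with occurrences counted separately:

1. the number of crossings;
2. the number of arrows;
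3. the number of pairs consisting of an arrow, say of the wheel $f$, and a $\pi_f$-far germ of the path.

We show that a peak $v$, say of $A$, allows a local replacement that lowers the rank. Let $v_1,v_2$ be its neighbours.

If both edges are arrows, then $v_1=v_2$. If $v$ is not periodic, both edges are crossings and $v_1=v_2$ by Lemma 9(c). In these cases delete both edges.

Otherwise $v$ is periodic and, say, the edge to $v_1$ is a crossing. By Lemma 9(b), $v$ and $v_1$ are the two copies of a germ $(f,\theta')$ with $f$ common. Let $u_A,u_B$ be the two versions of $[f,\theta']$. They are the same sink, or they are joined by a crossing. The germ $v_1$ equals $u_B$ or has an arrow to it.

If the edge to $v_2$ is also a crossing, the same holds for $v_2$. Passing through $u_B$ then saves two crossings. If that edge is the arrow, then $v_2=u_A$, and we replace $v$ by $u_B$. Either an edge disappears, or the first two counts are unchanged. In the latter case the third count drops: $v$ is $\pi_f$-far and $u_B$ is not, while $v$ is $h$-far whenever $u_B$ is.

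(a) A path of least rank has no peaks, and a path without peaks has the stated form.

(b) Adding $p$ is an automorphism of $\Gamma$. It preserves exits, the intervals of germs, and farness. Choose a path of least rank among all paths from some $u\in\Gamma$ to $u+p$, counting the two ends as one vertex. We may rotate this path without changing its rank, by deleting the first edge and appending its translate. So it has no peak even when read cyclically.

The path cannot be a single edge, since $u$ and $u+p$ are on the same side and neither is lower. If it has more edges, counting exits shows that they are all one-way and all point in the same direction. Then one of $u,u+p$ is lower than the other, which is again impossible. Hence $u+p=u$.

By (F), $u$ is a sink as required, or a periodic germ with $\pi_f\le p$. In the latter case its arrow ends in a sink, since a germ at a position in $[0,\pi_f)$ is not $p$-far. ∎

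### 5.3 Proof of Theorem 2

A tight germ has no one-way exit other than an arrow to a sink. By Lemma 10(a), two connected tight germs are equal, or are joined by a crossing, or have arrows to one sink. So (T) holds, and Lemma 7 applies.

*The images intersect in $C$.* Let $a\in W_A$ and $b\in W_B$ be equal in $W'$, and suppose $a\notin W_C$. Their length lies in $\Lambda_C$. Let $S=\{n\in\Lambda_C\cap[0,|a|]:a[0,n)\in W_C\}$. Let $\theta=\max S$ if this exists. Otherwise take $\theta$ in the gap of $\Lambda_C$ above $S$, beyond all elements of $\Lambda'$ in it.

The germs $(a,\theta)$ and $(b,\theta)$ are tight and connected. We claim that around $\theta$ both words agree with one $c^s$, where $c\in W_C$ and $s\in\Lambda_C$. For a crossing this holds because the shift lies in $\Lambda_A\cap\Lambda_B$. For a shared sink, the wheel is common and the two shifts differ by an element of $G_f^A+G_f^B$. They can therefore be chosen equal, and so in $\Lambda_C$.

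The maximal intervals of agreement with $c^s$ around $\theta$, computed in $A$ and in $B$, are also maximal in $W'$. Hence they are one interval $[i,j)$, with $i,j\in\Lambda_C$ and $i\le\theta<j$. Then $i\in S$, so $j\in S$, a contradiction. This argument covers letters as well. For indexes we have $\Lambda_A\cap\Lambda_B=\Lambda_C$.

*Condition (W).* If both wheels belong to $A$, Lemmas 4 and 1(a) force $s\in\Lambda_A$, and (P1) for $A$ applies. The case of $B$ is the same.

Let $f$ belong to $A$ and $f'$ to $B$, so that $\pi\in\Lambda_C$. Write $s=\beta-\alpha$ with $\alpha\in\Lambda_A$ and $\beta\in\Lambda_B$. The interval $[\alpha-\pi,\alpha+\pi)$ contains $\beta$, hence a point of $\Lambda_C$. Subtracting that point from both, we may assume $\alpha,\beta\lesssim\pi$. Then $f[\alpha,\alpha+\pi)=f'[\beta,\beta+\pi)$, so this word lies in $W_C$. Both wheels are therefore common, and the first case applies.

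*Condition (P2).* Let $z$ have period $p$ and let $\theta$ be $p$-far from $\Lambda'$. By (O), the component $z(\theta)=z(\theta+p)$ satisfies the hypotheses of Lemma 10(b). Its sink supplies the required wheel, again by (O).

*Condition (P3).* Suppose it fails, and take $\ell$ and $\Gamma$ from Lemma 7(b). If all germs of $\Gamma$ are $\ell$-far, Lemma 10(b) produces a sink, a contradiction.

Otherwise call a germ of $\Gamma$ *near* if it is not $\ell$-far. The lengths of the intervals of a near germ of $A$ are exactly the positive elements $\gg\ell$ of $\Lambda_A$, and likewise for $B$. So one side, say $A$, has near germs below which there is no near germ.

These germs have no one-way exits. An arrow would end in a germ of $\Gamma$, forcing $\pi_f\gg\ell$ and making its source $\ell$-far. A one-way crossing comes with a $\Lambda_B$-interval missing $\Lambda_A$. An endpoint of that interval is within $\lesssim\ell$ of the position, so the crossing would lead to a lower near germ.

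Take a near germ $(w,\theta)$ of $A$, and $p$ as in Lemma 7(b). Then $(w,\theta+p)$ is also a near germ of $A$. By Lemma 10(a) the two are equal, so $p\in\Lambda_A$. Since $p\approx\ell$, the near germ $(w,\theta)$ has an interval of length $\approx\ell$. This contradicts Lemma 7(b).

Thus $N$ is a pre-model extending $A$ and $B$, whose images intersect in $C$. By Lemma 6 it has a complete extension. By Lemmas 2 and 5, this extension is the required amalgam. ∎

## 6 Interpolation

**Theorem 3.** *$\mathcal{SEQ}$ has general quantifier-free interpolation. An interpolant can be computed from any $\mathcal{SEQ}$-inconsistent pair.*

*Proof.* Existence follows from Theorems 1 and 2. The axioms are recursive, so we can enumerate ground formulae in the shared symbols together with proofs of the two entailments. ∎

These interpolants are also correct for finite sequences. For many program traces the axioms lose nothing. Call a conjunction of literals *straight-line* if it uses only arithmetic and the symbols of axioms 1–3, and its positive sequence equalities form an acyclic list of definitions of distinct variables. The conjunction in (1) is an example.

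**Corollary 1.** *If $\varphi\wedge\psi$ is straight-line and has no solution in finite sequences over an infinite alphabet, then $\varphi,\psi$ have a quantifier-free $\mathcal{SEQ}$-interpolant.*

*Proof.* Substitute the definitions. Replace each sequence disequality $x\ne y$ by $|x|\ne|y|\vee x(d)\ne y(d)$, with $d$ fresh. Use axioms 1–3 to push lengths and reads down to variables. These steps preserve satisfiability in every model.

The resulting formula constrains finitely many cells. In a solution, its indexes and lengths can be replaced by integers satisfying the same arithmetic atoms, bounds and index equalities. So a solution in any model gives a finite solution. Now apply Theorem 3. ∎

Theorem 3 cannot be extended to all pairs without finite solutions. Word equations with length constraints were recently shown undecidable [19, 20]. By Theorem 1 of [20], every recursively enumerable subset of $\mathbb N$ is the set of lengths of a distinguished variable in the solutions of such a system.

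**Proposition 1.** *Finite strings over a suitable finite alphabet, with letters, concatenation and length, have no expansion by computable functions and relations that has quantifier-free interpolation.*

*Proof.* Define two disjoint, recursively inseparable, recursively enumerable sets by systems sharing only an integer variable. A quantifier-free interpolant would be a decidable separator. ∎

## 7 When an operation is missing

**Theorem 4.** *For each of $\mathtt{match}$, $\mathtt{mindiff}$, $\mathtt{maxdiff}$ and $\mathtt{rep}$, there is a $\mathcal{SEQ}$-inconsistent pair that uses none of the four and has no quantifier-free interpolant avoiding that symbol.*

*Proof.* Work in a nonprincipal ultrapower of the finite sequences over an infinite alphabet. In each case we give a solution of each formula such that the shared variables generate isomorphic substructures in the reduced signature.

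Let $n>0$ be divisible by all standard positive integers. Put $\Lambda_0=\mathbb Qn+\mathbb Z$ and $\alpha=\lfloor n/\sqrt2\rfloor$. Given values of the shared words, let $E_0$ consist of $\bot$ and their letters at positions in $\Lambda_0$. Let $W_0$ consist of the finite concatenations of two kinds of *pieces*:

- slices of shared words with endpoints in $\Lambda_0$;
- words over $E_0$ with a standard period and length in $\Lambda_0$.

The triple $(\Lambda_0,E_0,W_0)$ is closed under the operations of axioms 1–4.

*Match.* Use the pair (1), with $x$ of length $2n$ having distinct letters other than $\bot$. For $\varphi$, take $y=x[\alpha,\alpha+n)$, and give $z$ fresh distinct letters except for $z(\alpha)=\bot$. For $\psi$, take $z=x[\alpha,\alpha+n)$, and give $y$ fresh distinct letters.

In both solutions, the letters of $x,y,z$ at positions in $\Lambda_0$ are pairwise distinct and differ from $\bot$. Two pieces of equal length are equal, or differ at standard distance from each end. Hence the triple is closed under both diffs, and its words are determined by their letters on $\Lambda_0$. The two structures are therefore isomorphic.

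*The diffs.* Let both formulae say that $x,y,x',y'$ have equal length, and add respectively

$$0\le i<|x|\wedge x[0,i+1)=y[0,i+1)\wedge x'(i)\ne y'(i),$$
$$0\le j<|x|\wedge x'[0,j+1)=y'[0,j+1)\wedge x(j)\ne y(j).$$

Comparing $i$ and $j$ refutes the pair. Take words of length $n$ in which $x,y$ share their first $a$ letters and $x',y'$ share their first $a'$ letters. All letters are otherwise distinct and differ from $\bot$. The choices $(a,a')=(\alpha+1,\alpha)$ and $(\alpha,\alpha+1)$ solve the two formulae and look the same on $\Lambda_0$. Unequal pieces of equal length differ at standard distance from their right end. So the triple is closed under $\mathtt{maxdiff}$, and its words are again determined on $\Lambda_0$.

For closure under $\mathtt{match}$, let $u\in W_0$ occur in $v\in W_0$ at $p\notin\Lambda_0$. Slices carry letters of $E_0$ only at positions in $\Lambda_0$. So every $\Lambda_0$-position of either word within the occurrence faces the interior of a periodic piece of the other. It follows that $v$ has period $q$ on $[p-q,p+|u|)$, where $q$ is a common multiple of the standard periods involved. Thus $p$ is not the first occurrence.

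This proves the claim for $\mathtt{mindiff}$. The mirrored pair proves it for $\mathtt{maxdiff}$.

*Repetition.* Take $xu=ux\wedge|x|=k$ and $yu=uy\wedge|y|=k+1\wedge|u|\ge2\wedge u(0)\ne u(1)$. By (U), $xu$ would be a prefix of $yu$. Reading position $k+1$ gives $u(1)=u(0)$, so the pair is inconsistent.

Fix $u$ of nonstandard prime length with $u(0)\neq u(1)$. Choose $k\gg|u|$ divisible by all standard positive integers. Taking $k\equiv0$ or $k\equiv-1$ modulo $|u|$ solves the first or the second formula. Without $\mathtt{rep}$, all indexes generated by $u$ are $\lesssim|u|$. Adjoining $k$ adds a dominant summand $\mathbb Qk$ and no new words, in the same way for both choices. ∎

## 8 Conclusions and further work

Four determined operations give general quantifier-free interpolation for the axiomatic theory of sequences over linear integer arithmetic, and each of them is needed. The proof is semantic. It gives no bound on the size of interpolants and no decision procedure for satisfiability. A natural next step is to extract interpolants directly from refutations, using the normal form of Lemma 10. Reversal and regular constraints are not covered here.

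## A Appendix

We prove Lemma 6, using Section 4.1 and the construction of Section 4.3.

### A.1 Adding indexes

**Lemma 11.** *Let $M=(\Lambda,W,F)$ be a pre-model, let $\Lambda'\supseteq\Lambda$, and let groups $G'_f$ be given as in Section 4.3. Suppose there is a convex subgroup $H\subseteq\Lambda$ such that, for $0<h\in\Lambda$, each element of $\Lambda'\setminus\Lambda$ is $h$-far from $\Lambda$ iff $h\in H$.*

*Glue $M$ either with no link, or with one link $(y,x,k)$ of the following kind. The index $k\in\Lambda'$ lies in a gap $\kappa$ of $\Lambda$ inside both words, $x[0,n)=y[0,n)$ for all $n\ge 0$ below $\kappa$, and*

**(∗)** *$y$ agrees across $\kappa$ with no $y^h$ for $0\ne h\in H$, and with no $x^h$ for $h\in H$.*

*Then $N$ is a pre-model extending $M$. If the link is present, $k$ is the first mismatch of $x,y$ in $N$.*

*Proof.* If $\pi_f\notin H$, then $G'_f=G_f$. Call a point or germ *wide* if it is $h$-far from $\Lambda$ for all positive $h\in H$.

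Link edges below $\kappa$ are loops and can be ignored. Direct the others from $(y,\theta)$ to $(x,\theta)$. Their sources are wide. By (∗), the sources are pairwise distinct, are not periodic, and differ from all the targets. So every vertex has at most one outgoing edge.

An arrow that ends in a germ uses some $g\in G'_f\setminus\Lambda$. Hence $\pi_f\in H$, its source is wide, and its target is not. A directed path therefore consists of at most a link edge, an arrow to a germ and an arrow to a sink, in this order. So each component has a unique *terminal* vertex, one with no outgoing edge.

A tight germ is not the source of a link edge, as $j=k$ shows. So (T) holds, and Lemma 7 applies. The germ $(y,k)$ is wide and terminal. It differs from $(x,k)$, which is terminal or has an arrow to a germ that is not wide. So $k$ is a mismatch, and the link makes it the first.

*(P2).* Let $z$ have period $p$ and let $\theta$ be $p$-far from $\Lambda'$. Adding $p$ is an automorphism of the directed component $z(\theta)$, so it fixes the terminal vertex. By (F), this vertex is a sink with $\pi_f\le p$. Apply (O).

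*(P3).* Suppose it fails. Apply Lemma 7(b) to the terminal germ $(w,\theta)$ of $\Gamma$. The germ $(w,\theta+p)$ lies further right in the same gap, so it is terminal too. The two are therefore equal. Then $p\in\Lambda$ and the germ is $p$-far. By (F) it is periodic, a contradiction.

*(W).* It suffices to show $s\in\Lambda$, because injectivity and (P1) for $M$ then apply. If $\pi\in H$, this follows from $|s|<\pi$. Hence Lemma 1(a) holds in $N$ for wheels whose least period lies in $H$. Call these wheels *small*.

Suppose now that $\pi\notin H$ and $s\notin\Lambda$. The word $u=f[0,3\pi)$ occurs in $u'=f'[-\pi,4\pi)$ at $p=s+\pi$.

*Claim.* Let $\theta\in[0,3\pi)$ lie above $H$. Then $u$ agrees with a small wheel on a $\Lambda'$-interval that contains $\theta-h$ for all $0\le h\in H$.

Indeed, $(u,\theta)$ and $(u',\theta+p)$ lead to the same terminal vertex, and link edges preserve positions modulo $\Lambda$. So there are two possibilities.

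- One of the two paths contains an arrow to a germ. Its source is wide and its wheel is small.
- Neither does, and both end with an arrow to a sink of some $f''$. Then $p\in\Lambda+G'_{f''}$, so $f''$ is small. Also one of $\theta,\theta+p$ is wide, since $p$ is wide.

In either case, one of the two germs is a wide periodic germ of a small wheel, or has a link edge to such a germ. The intervals of a wide germ extend by all of $H$ in both directions. The interval $[0,k)$ of the link extends by all of $H$ to the left. This proves the claim.

Apply the claim to a $\pi$-generic point of $[0,\pi)$. We obtain a small wheel $g$ agreeing with $u$ on an interval of length $\approx\pi$ that starts at some $i<\pi$. Let $S$ be the set of $n\in\Lambda'$ such that $u$ and $g$ agree on $[i,n)$.

Suppose $3\pi\notin S$. Apply the claim at $\max S$, or at a point in the gap above $S$. The resulting small wheel $g'$ agrees with $g$ on an interval of length $\pi_g+\pi_{g'}$, so $g'=g$. This enlarges $S$, a contradiction.

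Hence $u$ has period $\pi_g\ll\pi$ on $[\pi,3\pi)$. By injectivity this holds in $M$, contradicting Lemma 1(a). ∎

### A.2 Adding wheels

**Lemma 12.** *Every nonempty word of a pre-model fits a wheel in some extension.*

*Proof.* Let $\Omega$ be an $\aleph_1$-saturated $\mathbb Z$-group. Order $\Lambda\oplus_{\mathbb Z}\Omega$ so that $\Omega$ is convex. Apply Lemma 11 with $H=\mathbb Z$ and no link. For standard $\pi_f$ we have $G_f=\pi_f\Lambda$, and we take $G'_f=\pi_f\Lambda'$. For the other wheels we take $G'_f=G_f$. We may thus assume that every convex subgroup of $\Lambda$ larger than $\mathbb Z$ realizes all systems of residues.

By Lemma 1(c), it suffices to treat a primitive word $u$ that is not a root. Put $\pi=|u|$. We need a subgroup $G$ with least positive element $\pi$ and $\Lambda=G+[0,\pi)$. For standard $\pi$ take $\pi\Lambda$. Otherwise let $K$ be the convex subgroup generated by $\pi$. Write $\Lambda=K\oplus V$ by (S), and take $G=\mathbb Z\pi+V$.

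Identify each word $w$ with the function $\theta\mapsto(w,\theta)$ on a saturated extension of $\Lambda$. Distinct words give distinct functions. Define a line $f$ by $f(\theta)=(u,\theta-g)$ if $\theta-g\in[0,\pi)$ for some $g\in G$. Otherwise let $f(\theta)$ be the new symbol $\theta+G$. Adjoin the factors of $f$ to $W$, close under concatenation, and adjoin the translates of $f$ to $F$. Factors of $f$ of length $\lesssim\pi$ are old words.

The cyclic rotations of $u$ are pairwise distinct, and none of them is an old root. So $G_f=G$ and (P1) holds. For (P2), around $\theta$ the word is either old, or is a factor of $f$ carrying a new symbol at $\theta$. In the first case use (P2) for the old pre-model. In the second case $p\in G$. For (P3), every word $z$ has a factor of length $\approx|z|$ that is either old or a factor of $f$ of length $\gg\pi$. Condition (R) is vacuous. ∎

### A.3 Proof of Lemma 6

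Fitting a wheel, having a first mismatch and having a last mismatch all persist in extensions. Run through all words and pairs of words, and realize each of these properties whenever some extension does. Take unions at limit stages, and repeat the process $\omega$ times. By Lemma 2 we obtain an extension $D$ with the following closure property: if words of $D$ have one of these properties in an extension of $D$, they have it in $D$. By Lemma 12, every nonempty word of $D$ fits a wheel.

Suppose that distinct words $x,y$ of equal length have no first mismatch in $D$. Their common prefixes end at a gap $\kappa$. Let $H$ be the group of translations preserving $\kappa$.

We first arrange that (∗) holds. If it fails, there are $i$ below $\kappa$ and $0<h\in H$ such that $y$ has period $h$ on $[i,n)$ for all sufficiently large $n$ below $\kappa$. The word $y[i,i+h)$ fits a wheel. By Lemma 1(b), both $x$ and $y$ agree with a translate $f$ of this wheel on all those intervals. They cannot both agree with $f$ across $\kappa$. After renaming, $y$ does not.

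By Lemma 1(a), $y$ then agrees across $\kappa$ with no wheel whose least period lies in $H$. By (P2), it agrees across $\kappa$ with no $y^{h'}$ for $0\ne h'\in H$. Replace $x,y$ by $f[i,|y|),y[i,|y|)$, and translate $\kappa$ accordingly. The new pair satisfies (∗) and still has no first mismatch.

By compactness, an elementary extension of $\Lambda_D$ contains an element $k$ in $\kappa$ that is divisible by all positive integers. Put $\Lambda'=\Lambda_D\oplus\mathbb Qk$. By integer division, $\lambda+qk$ with $q\ne0$ is $h$-far from $\Lambda_D$ iff $k$ is, that is, iff $h\in H$. Put $G'_f=G_f\oplus\mathbb Qk$ if $\pi_f\in H$, and $G'_f=G_f$ otherwise. Lemma 11 gives an extension in which $x,y$ have a first mismatch. This contradicts the closure property of $D$.

Pre-models and extensions are invariant under reversing all words, so last mismatches exist as well. Thus $D$ is complete. ∎
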